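# On the Convergence of Stochastic Multi-Objective Gradient Manipulation: Short Proofs via Lagged Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods choose their composite weights from the same stochastic gradients that the weights multiply, and this biases the update. Zhou et al. (NeurIPS 2022) showed that MGDA, PCGrad and CAGrad can therefore miss the Pareto set, and that exponential averaging of the weights restores convergence. We give short, self-contained proofs of both results. For convergence, splitting the noise at the previous weight vector replaces nine lemmas by one. The resulting convex bound is at least as strong as the original in every term and needs no smoothness. The non-convex bound is proved with a factor of two restored in two printed constants, and an example shows that this correction is necessary. For non-convergence, one scalar linear recursion handles all three methods.

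## 1 Introduction

Multi-task models are trained on several losses whose gradients often disagree. Methods such as MGDA [2], PCGrad [3] and CAGrad [4] respond by choosing a new weighted combination of the gradients at each step. With mini-batches, the weights and the gradients share their randomness, so the combination is biased even when every gradient is unbiased [1, 5, 6].

Zhou et al. [1] showed that this bias can prevent convergence. They then proposed correlation-reduced multi-objective gradient manipulation (CR-MOGM), which averages the weights exponentially. Their main result, Theorems 2 and 3 of [1], is that CR-MOGM attains the rates of single-objective SGD for any bounded weight rule. The proof passes through the variance of the weights and a series of covariance estimates, nine lemmas in all.

In this paper, we prove that result without covariance estimates. The *previous* weights are known before the current sample is drawn, so the noise they multiply is a martingale difference. What remains is small, because the weights move little.

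In the convex case, we combine this split with a comparison against a single point, the minimizer for the *last* weights. In the non-convex case, we combine it with the descent lemma. Each proof is then one telescoping sum.

We also shorten the negative result. On a one-dimensional mean-estimation problem, the expected iterates of all three methods have a closed form. This replaces twelve planar case computations.

## 2 Preliminaries

### 2.1 Pareto Optimality and Its Measures

Let $\mathbf f=(f^1,\dots,f^m)^\top$ be differentiable on a closed convex set $\mathcal K\subseteq\mathbb R^d$. A point is *Pareto optimal* if no point of $\mathcal K$ improves one objective without worsening another. Let $\mathcal P$ be the set of such points and $\mathcal W$ the probability simplex in $\mathbb R^m$. The convergence measures of [1] are

$$
\operatorname{Gap}(x)=\sup_{y\in\mathcal K}\min_{w\in\mathcal W}w^\top(\mathbf f(x)-\mathbf f(y)),
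\qquad
R(x)=\min_{w\in\mathcal W}\Big\|\sum_i w^i\nabla f^i(x)\Big\|^2 .
$$

### 2.2 Three Manipulation Rules

Given gradients $g^1,\dots,g^m$ with mean $\bar g$, each rule returns a vector $v$ and moves $x$ to $x-\eta v$.

**MGDA** returns the shortest vector in the convex hull of the $g^i$.

**PCGrad**, for $m=2$, returns $\bar g$ if $\langle g^1,g^2\rangle\ge0$. Otherwise it projects each gradient onto the orthogonal complement of the other and averages the results.

**CAGrad**, with parameter $c>0$, maximizes $\min_i\langle g^i,v\rangle$ subject to $\|v-\bar g\|\le c\|\bar g\|$.

## 3 The Stochastic Framework

Let $G_k$ be the matrix whose columns are the stochastic gradients $g_k^i$ at $x_k$. An arbitrary rule proposes weights $\hat\lambda_k$, and CR-MOGM sets

$$
\lambda_k=\alpha_k\lambda_{k-1}+(1-\alpha_k)\hat\lambda_k,
\qquad
x_{k+1}=x_k-\eta_kG_k\lambda_k .
\tag{1}
$$

The step sizes are deterministic. Both $\hat\lambda_k$ and $\alpha_k\in[0,1]$ may depend on the current sample. As in [1], there is no projection, and the iterates are understood to lie in $\mathcal K$. Let $\mathcal F_k$ be the history before the $k$-th sample; it determines $x_k$ and $\lambda_{k-1}$. Put $M=mB$.

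**Assumption 1.** The vectors $\lambda_0,\hat\lambda_1,\hat\lambda_2,\dots$ lie in $[0,B]^m$, and $1\le\|\lambda_k\|_1\le S$ for $k\ge1$.

**Assumption 2.** $\mathbb E[g_k^i\mid\mathcal F_k]=\nabla f^i(x_k)$ and $\mathbb E\|g_k^i-\nabla f^i(x_k)\|^2\le\sigma^2$.

**Assumption 3.** On $\mathcal K$, each $\nabla f^i$ (a) has norm at most $H$ and (b) is $L$-Lipschitz.

These are the assumptions used in [1]. The extra parameter $S$ imposes nothing, since $S=M$ is always admissible. We write

$$
\Delta_k=\lambda_k-\lambda_{k-1}=(1-\alpha_k)(\hat\lambda_k-\lambda_{k-1}),\qquad
\delta_k=\mathbb E\|\Delta_k\|_1,\qquad
\beta_k=\sqrt{\mathbb E(1-\alpha_k)^2}.
$$

For deterministic $\alpha_k$, we simply have $\beta_k=1-\alpha_k$.

## 4 Non-convergence without Averaging

**A one-dimensional example.** Take $m=2$ and $\mathcal K=[0,1]$. At step $k$, objective $i$ samples the loss $\frac12(x-y_k^i)^2$, where the $y_k^i$ are independent Bernoulli variables with mean $1/3$. Then

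$$
\mathcal P=\{1/3\},\qquad R(x)=2\operatorname{Gap}(x)=(x-1/3)^2 .
$$

MGDA and PCGrad move only when the two samples agree. Given agreement, the common value is $1$ with probability $1/5$, so both methods estimate the wrong mean. CAGrad also discounts disagreement. To treat the three together, set

$$
(a,b)=
\begin{cases}
(1,\,0)&\text{for MGDA and PCGrad},\\
(1+c,\ \max\{1-c,0\})&\text{for CAGrad},
\end{cases}
\qquad
\theta=\frac{a+2b}{5a+4b}.
$$

Since $b<a$, we have $\theta<1/3$.

**Theorem 1.** *Run any of the three methods on this problem from a fixed $x_1\in(0,1)$, with $0<\eta_k<1/a$. Then*

$$
\mathbb E x_{k+1}=\theta+(x_1-\theta)\prod_{j=1}^k\Big(1-\frac{5a+4b}{9}\,\eta_j\Big).
\tag{2}
$$

*If $\sum_k\eta_k=\infty$ or $x_1\le1/3$, then $\liminf_k\mathbb E\operatorname{Gap}(x_k)>0$, so the method does not converge to the Pareto set.*

The proof is in Appendix A. This gives Theorem 1 of [1]. It covers every $c>0$, whereas the computation in [1, Lemma 6] takes $c\in[0.8,1]$.

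## 5 Convergence with Averaged Weights

**Proof insight.** Let $J_k$ have columns $\nabla f^i(x_k)$, and let $N_k=G_k-J_k$. Split the update as

$$
G_k\lambda_k=J_k\lambda_k+z_k+r_k,
\qquad z_k=N_k\lambda_{k-1},\qquad r_k=N_k\Delta_k .
\tag{3}
$$

The term $z_k$ is ordinary SGD noise, and all the bias is in $r_k$.

**Lemma 1.** *Under Assumptions 1, 2 and 3(a):*

1. $\mathbb E[z_k\mid\mathcal F_k]=0$ *and* $\mathbb E\|r_k\|\le M\sigma\beta_k$.
2. *Both $\mathbb E\|z_k\|^2$ and $\mathbb E\|N_k\lambda_k\|^2$ are at most $M^2\sigma^2$, and* $\mathbb E\|G_k\lambda_k\|^2\le M^2(H^2+\sigma^2)$.
3. $|\mathbb E\langle J_k\lambda_k,N_k\lambda_k\rangle|\le2M^2H\sigma\beta_k$.

**Convergence analysis.** From now on, $\eta_1\ge\dots\ge\eta_n>0$. Sums without limits run over $k=1,\dots,n$.

**Theorem 2 (Convex).** *Let Assumptions 1, 2 and 3(a) hold, with every $f^i$ convex and $\mathcal P$ nonempty. Suppose that $|f^i(u)|\le F$ and $\|x_k-u\|\le D$ for all $i$, all $u\in\mathcal P$ and all $k\le n$. Then*

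$$
\sum\mathbb E\operatorname{Gap}(x_k)\le
\frac{D^2}{\eta_n}
+M^2\Big(\sigma^2+\frac{H^2}2\Big)\sum\eta_k
+DM\sigma\sum\beta_k
+2F\sum_{k=2}^n(k-1)\delta_k .
\tag{4}
$$

**Theorem 3 (Non-convex).** *Let Assumptions 1–3 hold, with $\eta_1\le1/(LS)$. Suppose that $|f^i(x_k)|\le F$ for all $i$ and all $k\le n+1$. Then*

$$
\sum\mathbb E R(x_k)\le
\frac{4SF}{\eta_n}
+LSM^2\sigma^2\sum\eta_k
+4M^2H\sigma\sum\beta_k
+2F\sum_{k=2}^n\frac{\delta_k}{\eta_k}.
\tag{5}
$$

***Remark.*** We read the statements of [1] as its proofs use them (see its Lemmas 11 and 13). Thus $F$ bounds absolute values, the non-convex hypothesis includes $x_{n+1}$, and the random weight increments appear in expectation.

**Corollary 1.** *Take $\eta_k=\eta_1/\sqrt k$ and*

$$
1-\alpha_k=\min\big\{k^{-1/2},\ k^{-p}/\|\hat\lambda_k-\lambda_{k-1}\|_1\big\},
$$

*with $1/0=\infty$. For $p=3/2$, Theorem 2 gives $\frac1n\sum\mathbb E\operatorname{Gap}(x_k)=O(n^{-1/2})$. For $p\ge1$, Theorem 3 gives $\frac1n\sum\mathbb ER(x_k)=O(n^{-1/2})$, and hence the rate $O(n^{-1/4})$ for $\sqrt R$.*

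These include both schedules of [1]. The proofs are in Appendix B.

**Comparison with the original bounds.** In our notation, the right-hand side of [1, Theorem 2], multiplied by $n$, is

$$
\frac{D^2}{\eta_n}+M^2(\sigma^2+\sigma H+H^2)\sum\eta_k+\sqrt m\,DM\sigma\sum\beta_k
+6\sqrt m\,M^2H\sigma\sum\beta_k\eta_k+2F\sum_{k=2}^{n+1}(k-1)\delta_k .
$$

Bound (4) implies this term by term, without smoothness or an upper bound on $\eta_1$. Our proof also closes a gap. Lemmas 9 and 10 of [1] treat the comparison point as fixed, while its Lemma 11 chooses that point from the whole random trajectory.

The corresponding right-hand side printed in [1, Theorem 3] is

$$
\frac{2MF}{\eta_n}+\frac{LM^3\sigma^2}{2}\sum\eta_k+4\sqrt m\,M^2H\sigma\sum\beta_k+2F\sum_{k=2}^n\frac{\delta_k}{\eta_k}.
\tag{6}
$$

The final summation in [1, Appendix E.5] loses a factor of two. The preceding lemmas actually give (6) with its first three terms doubled. Bound (5) with $S=M$ implies that corrected statement in full, and improves its third term by a factor $2\sqrt m$.

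The first two constants do need the correction: **as printed, (6) is false in general** (Appendix C.1). Bound (5) implies the printed version whenever $S\le M/2$. This includes MGDA, where $S=B=1$, and can always be arranged by doubling the upper bound $B$.

**Comparison with other work.** The closest later result we know is PSMGD [7], which averages MGDA weights and updates them periodically. Its non-convex bound has the same four-term form as (5), including the leading constant $4$. Its convex theorem compares the weighted losses with one fixed point, which does not by itself bound $\operatorname{Gap}$. The analyses of MoCo [6] and MoDo [8], and Chen's short proof for stochastic MGDA with growing batches [9], concern other algorithms and use their specific weight rules. We know of no shorter proof for the arbitrary rules allowed in (1).

Our ingredients have precedents. Replacing a sample-dependent multiplier by a predictable one is familiar from adaptive step sizes [10], and [1, Lemma 2] already compares $\lambda_k$ with $\lambda_{k-1}$ to bound a variance. The convex proof uses Zinkevich's regret calculation [11] and a comparison of moving and fixed minimizers in the spirit of [12]. Noise-dependent comparison points are a standard issue in stochastic saddle-point analysis [13]. The non-convex proof follows the usual SGD argument [14] and keeps the summation by parts of [1, Lemma 13].

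## 6 Conclusions

After the split (3), CR-MOGM is SGD on a slowly changing scalarization with a small remainder, and both convergence theorems follow by telescoping. Without averaging, the methods can fail even to estimate a Bernoulli mean.

**Limitations.** We keep the boundedness hypotheses of [1]. In particular, bounded weights are automatic for MGDA but are an assumption for PCGrad and CAGrad. We do not revisit the supplementary strongly convex results of [1].

## A Proof of Non-convergence (Theorem 1)

Suppose $x_k\in(0,1)$. The gradients are $g^i=x_k-y_k^i$, with mean $\bar g=x_k-\bar y_k$.

If the samples agree, the gradients are equal, and each rule returns $a\bar g$. If they differ, the gradients have opposite signs, and MGDA and PCGrad return $0$. In that case $v\mapsto\min_i g^iv$ strictly increases up to $0$ and strictly decreases afterwards. So CAGrad returns the feasible point nearest $0$, which is $\max\{1-c,0\}\bar g$. For all three rules, therefore,

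$$
x_{k+1}=(1-\eta_k\rho_k)x_k+\eta_k\rho_k\bar y_k,
$$

where $(\rho_k,\bar y_k)$ is independent of $x_k$ and equals $(a,0)$, $(b,\frac12)$, $(a,1)$ with probabilities $\frac49,\frac49,\frac19$.

Since $0\le\eta_k\rho_k<1$, the iterates stay in $(0,1)$. Taking expectations, with $\mathbb E\rho_k=(5a+4b)/9$ and $\mathbb E[\rho_k\bar y_k]=(a+2b)/9$, gives (2).

The product in (2) decreases to some $\Pi\in[0,1)$, and $\Pi=0$ if $\sum_k\eta_k=\infty$. Under either hypothesis,

$$
\lim_k\mathbb Ex_k=(1-\Pi)\theta+\Pi x_1<1/3 .
$$

Finally, $\mathbb E\operatorname{Gap}(x_k)\ge\frac12(\mathbb Ex_k-1/3)^2$ by Jensen's inequality. ∎

## B Proofs of Convergence

Both theorems use summation by parts. If $A_1,\dots,A_n\le A_+$ and $A_{n+1}\ge A_-$, then, with $1/\eta_0=0$,

$$
\sum\frac{A_k-A_{k+1}}{\eta_k}
=\sum A_k\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)-\frac{A_{n+1}}{\eta_n}
\le\frac{A_+-A_-}{\eta_n}.
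\tag{7}
$$

### B.1 Proof of Lemma 1

Since $\lambda_{k-1}$ is $\mathcal F_k$-measurable, $\mathbb E[z_k\mid\mathcal F_k]=0$. Put $\nu_k=B\sum_i\|g_k^i-\nabla f^i(x_k)\|$. All weights lie in $[0,B]^m$, and $|\Delta_k^i|\le(1-\alpha_k)B$. Hence

$$
\|z_k\|\le\nu_k,\qquad\|N_k\lambda_k\|\le\nu_k,\qquad\|r_k\|\le(1-\alpha_k)\nu_k .
$$

By Cauchy–Schwarz,

$$
\mathbb E\nu_k^2\le M^2\sigma^2,\qquad
\mathbb E[(1-\alpha_k)\nu_k]\le M\sigma\beta_k,\qquad
\|G_k\lambda_k\|^2\le mB^2\sum_i\|g_k^i\|^2 .
$$

As $\mathbb E\|g_k^i\|^2\le H^2+\sigma^2$, parts 1 and 2 follow. For part 3, write

$$
\langle J_k\lambda_k,N_k\lambda_k\rangle
=\langle J_k\lambda_{k-1},z_k\rangle+\langle J_k\Delta_k,z_k\rangle+\langle J_k\lambda_k,r_k\rangle .
$$

The first term has mean zero. Each of the other two is at most $MH(1-\alpha_k)\nu_k$ in absolute value. ∎

### B.2 Proof of Theorem 2 (Convex Case)

Fix a sample path. Let $u_k$ be a minimizer of $\lambda_k^\top\mathbf f$ over $\mathcal K$ that lies in $\overline{\mathcal P}$. Such minimizers are taken for granted in [1], and Appendix C.2 checks that they exist. Set $u=u_n$.

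Take $w=\lambda_k/\|\lambda_k\|_1$ in the definition of $\operatorname{Gap}$. Using in turn $\|\lambda_k\|_1\ge1$, the optimality of $u$ for $\lambda_n$, and convexity, we get

$$
\begin{aligned}
\operatorname{Gap}(x_k)
&\le\lambda_k^\top(\mathbf f(x_k)-\mathbf f(u_k))\\
&\le\lambda_k^\top(\mathbf f(x_k)-\mathbf f(u))+(\lambda_k-\lambda_n)^\top(\mathbf f(u)-\mathbf f(u_k))\\
&\le\langle J_k\lambda_k,x_k-u\rangle+2F\sum_{j=k+1}^n\|\Delta_j\|_1 .
\end{aligned}
$$

By (1) and (3),

$$
\langle J_k\lambda_k,x_k-u\rangle
=\frac{\|x_k-u\|^2-\|x_{k+1}-u\|^2}{2\eta_k}+\frac{\eta_k}2\|G_k\lambda_k\|^2+\langle z_k+r_k,u-x_k\rangle .
$$

Sum over $k$ and apply (7) with $A_+=D^2$ and $A_-=0$. In the $z_k$ term, write $u-x_k=(x_1-x_k)+(u-x_1)$. This gives

$$
\begin{aligned}
\sum\operatorname{Gap}(x_k)\le{}&\frac{D^2}{2\eta_n}+\sum\frac{\eta_k}2\|G_k\lambda_k\|^2+D\sum\|r_k\|+2F\sum_{k=2}^n(k-1)\|\Delta_k\|_1\\
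&+\sum\langle z_k,x_1-x_k\rangle+D\Big\|\sum z_k\Big\| .
\end{aligned}
$$

The point $u$ no longer appears, so its dependence on future samples is harmless. Now take expectations. Each $\langle z_k,x_1-x_k\rangle$ has mean zero. Martingale differences are orthogonal in $L^2$, so

$$
D\,\mathbb E\Big\|\sum z_k\Big\|\le DM\sigma\sqrt n
\le\frac{D^2}{2\eta_n}+\frac{M^2\sigma^2}2\sum\eta_k,
$$

where the last step uses the AM–GM inequality and $n\eta_n\le\sum\eta_k$. Bounding $\mathbb E\|G_k\lambda_k\|^2$ and $\mathbb E\|r_k\|$ by Lemma 1 yields (4). ∎

### B.3 Proof of Theorem 3 (Non-convex Case)

Write $h=J_k\lambda_k$, $e=N_k\lambda_k$ and $t=LS\eta_k\in[0,1]$. The gradient of $\lambda_k^\top\mathbf f$ is $LS$-Lipschitz, so the descent lemma gives

$$
\begin{aligned}
\frac2{\eta_k}\lambda_k^\top(\mathbf f(x_k)-\mathbf f(x_{k+1}))
&\ge2\langle h,h+e\rangle-t\|h+e\|^2\\
&=(2-t)\|h\|^2+2(1-t)\langle h,e\rangle-t\|e\|^2 .
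\end{aligned}
$$

Since $\|\lambda_k\|_1\ge1$, we have $R(x_k)\le\|h\|^2\le(2-t)\|h\|^2$. Lemma 1 then gives

$$
\mathbb ER(x_k)\le\frac2{\eta_k}\mathbb E\big[\lambda_k^\top(\mathbf f(x_k)-\mathbf f(x_{k+1}))\big]+4M^2H\sigma\beta_k+LSM^2\sigma^2\eta_k .
\tag{8}
$$

Put $A_1=\lambda_1^\top\mathbf f(x_1)$, and $A_k=\lambda_{k-1}^\top\mathbf f(x_k)$ for $2\le k\le n+1$. Then $|A_k|\le SF$, and (7) gives

$$
\begin{aligned}
\sum\frac{\lambda_k^\top(\mathbf f(x_k)-\mathbf f(x_{k+1}))}{\eta_k}
&=\sum\frac{A_k-A_{k+1}}{\eta_k}+\sum_{k=2}^n\frac{\Delta_k^\top\mathbf f(x_k)}{\eta_k}\\
&\le\frac{2SF}{\eta_n}+F\sum_{k=2}^n\frac{\|\Delta_k\|_1}{\eta_k}.
\end{aligned}
$$

Summing (8) proves (5). ∎

### B.4 Proof of Corollary 1

The schedule gives $\beta_k\le k^{-1/2}$ and $\delta_k\le k^{-p}$. Thus $(k-1)\delta_k\le k^{-1/2}$ when $p=3/2$, and $\delta_k/\eta_k\le k^{-1/2}/\eta_1$ when $p\ge1$. Since $\sum k^{-1/2}\le2\sqrt n$, every term of (4) or (5), respectively, is $O(\sqrt n)$. Divide by $n$. The rate for $\sqrt R$ follows from Jensen's inequality. ∎

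## C More Details on the Statements

### C.1 The First Two Constants in Theorem 3 Are Sharp

Take $f^1=f^2=x^2/2-1/4$ on $[-1,1]$, so that $L=H=1$ and $F=1/4$. Let $g_k^1=g_k^2=x_k+\sigma\varepsilon_k$, where $\sigma\in[0,1]$ and the $\varepsilon_k$ are independent uniform signs.

The gradients never conflict, so PCGrad always proposes $(\frac12,\frac12)$. With $\lambda_0=(\frac12,\frac12)$, we may take $B=\frac12$ and $M=S=1$. Choose $x_1=1$ and $\alpha_k=\eta_k=1$. Then $x_{k+1}=-\sigma\varepsilon_k$, all hypotheses hold, and

$$
\sum\mathbb ER(x_k)=1+(n-1)\sigma^2 .
$$

The right-hand side of (5) is $1+n\sigma^2$, and (6) is half of this. Taking $\sigma=0$ refutes (6) and shows that the first constant in (5) cannot be lowered. Taking $\sigma=1$ and $n\to\infty$ shows the same for the second.

### C.2 Existence of the Minimizers in Theorem 2

Fix $q\in\mathcal P$ and let $\phi=\max_i(f^i-f^i(q))$ on $\mathcal K$. The set $\{\phi\le0\}$ is nonempty and lies in $\mathcal P$, which is bounded by hypothesis. A closed proper convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [15, Corollary 8.7.1].

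Hence $\{x\in\mathcal K:\mathbf f(x)\le\mathbf f(y)\}$ is compact for each $y\in\mathcal K$. Minimizing $\sum_if^i$ over this set gives a Pareto point that is no worse than $y$ in any objective. For $\lambda\ge0$, it follows that $\inf_{\mathcal K}\lambda^\top\mathbf f=\inf_{\mathcal P}\lambda^\top\mathbf f$. This value is attained on the compact set $\overline{\mathcal P}$, where the bounds $F$ and $D$ still hold by continuity.
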